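\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\N}{\mathrm{N}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hb}{\mathcal{H}_\beta}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Limits of Bayesian multiplicity adjustment\\ in local testing for monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether any prior can protect an analyst who reads many local statements, such as where a function decreases, off a single posterior distribution. Lower bounds on the number of false statements are proved for all priors in Gaussian models with known variance. For pairwise comparisons of $k$ means, every prior with a reasonably accurate posterior mean produces, in the worst case, as many false statements as unadjusted $p$-values, up to a factor $k^{o(1)}$. For a general graph of comparisons, a prior can absorb only the multiplicity that lies in small connected components. In regression with smoothness $\beta\ge1$, a prior that controls the familywise error at a fixed posterior probability can estimate the function only at the rate $n^{-(\beta-1)/(2\beta+1)}$ appropriate to its derivative, up to a factor $n^{o(1)}$. Two families of priors are constructed to show that these exponents are sharp.
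\end{abstract}

\section{Introduction}

A long line of work handles multiple comparisons through the choice of prior. Examples include \citet{westfall}, \citet{gopalan}, \citet{sb06,sb10} and \citet{gelman12}. In shape-constrained inference, \citet{ssw} close their study of Bayesian tests for monotonicity by pointing to an advantage over classical omnibus tests. The posterior that tests the global hypothesis also says where the function decreases, and they argue that any number of such local questions can be put to it without concern for multiplicity. As a statement about coherence this is correct. But it leaves open whether the answers can be trusted simultaneously in repeated sampling, under their priors or under any others.

This paper settles that question for comparisons of normal means, and for comparisons of local averages of a regression function. The problem joins two literatures. One concerns the frequentist behavior of Bayesian tests for shape \citep{ssw,salomond,chakraborty}, where a single global hypothesis is tested. The other concerns the frequentist behavior of Bayesian multiplicity adjustment \citep{chang,castillo}, where each hypothesis usually has a parameter of its own. Local questions about shape are numerous and they also overlap, and we show that the overlap is decisive.

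Our principal result is a set of lower bounds that hold for every prior. The prior may be improper, may put atoms on ties, and may depend on the sample size and on the list of questions. Unless its posterior mean is badly inaccurate, its posterior probabilities need essentially the full Bonferroni correction. We determine how inaccurate the posterior mean must become before the correction can be dropped, and we characterize the families of comparisons that escape the bound. On the constructive side, we give two families of priors that do supply the correction, at a cost in accuracy that matches the lower bounds.

The problem is simplest to state when $y\sim\N(\theta,I_k)$. By a prior we mean a nonzero Borel measure $\Pi$ on $\R^k$ for which
\[
\psi(y)=\log\int\exp\bigl(\vartheta^Ty-\|\vartheta\|_2^2/2\bigr)\,\Pi(d\vartheta)
\]
is finite for all $y$. Every probability measure qualifies. We write $\vartheta$ for a draw from the posterior and reserve $\theta$ for the truth. Let
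\[
\delta(y)=E(\vartheta\mid y),\qquad p_{ij}(y)=\Pi(\vartheta_i\le\vartheta_j\mid y).
\]
Given $\lambda>0$, the statement $\theta_i>\theta_j$ is \emph{declared} if $p_{ij}(y)\le e^{-\lambda}$. Thus $\lambda=\log20$ reports every statement with posterior probability at least $0.95$. Let $V$ be the number of false declarations in a given family of statements, so that $\pr_\theta(V>0)$ is the familywise error. Under the flat prior $p_{ij}$ is the usual one-sided $p$-value, and a family of $Q$ statements has $E_\theta V\le Qe^{-\lambda}$. Bonferroni's correction takes $\lambda\approx\log Q$. A prior that adjusts for multiplicity by itself should allow $\lambda$ to stay fixed as $Q$ grows.

Error control alone is easy to obtain. A normal prior with posterior mean $cy$ multiplies every $z$-score by $c^{1/2}$ \citep{gelman12}, so a suitable $c$ of order $1/\log k$ reproduces Tukey's procedure at posterior probability $0.95$. That prior, however, shrinks almost all of the signal away. The question is whether a better one, perhaps a prior on partitions, can protect the comparisons while leaving the estimates intact.

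The closest earlier work studies particular priors. \citet{westfall} relate prior probabilities to the Bonferroni correction. \citet{gopalan} and \citet{bergh} place priors on partitions of the means, and the latter examine the familywise error by simulation. \citet{gelman00} study sign errors under the normal hierarchical model. \citet{chang} obtain false positive probabilities for mutually exclusive hypotheses, and \citet{castillo} control the false discovery rate for sparse means. Among general results, \citet{cohen} ask which classical procedures are admissible or are limits of Bayes rules, and \citet{balch} show that a posterior can give high probability to specially constructed false statements. Simultaneous frequentist inference on local monotonicity is treated by \citet{chaudhuri}, \citet{dumbgen} and \citet{zhao}. We know of no earlier lower bound, valid for all priors, on the errors made in a fixed family of ordinary comparisons.

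\section{Fusion priors}

Our first family pulls every pair of means together. Its negative log density is the pairwise fusion penalty used by \citet{bondell}. The priors in this section and the next are improper, but we use only their posterior probabilities, in which no arbitrary constant appears.

\begin{proposition}\label{prop:fusion}
Let the prior on $\R^s$ have density $\exp(-b\sum_{i<j}|\vartheta_i-\vartheta_j|)$, where $b>0$. Then $|\delta_i(y)-y_i|\le(s-1)b$ for all $y$, and $p_{ij}(y)>1/4$ whenever $y_i-y_j<2b/3$.
\end{proposition}

\begin{proof}
The posterior density is proportional to $e^{-H}$, where $H(\vartheta)=\|\vartheta-y\|_2^2/2+b\sum_{i<j}|\vartheta_i-\vartheta_j|$. Integration by parts gives $E(\partial_iH\mid y)=0$, and the first claim follows.

Put $\Delta=\vartheta_i-\vartheta_j$ and $g=y_i-y_j$. The prior is unchanged when $\vartheta_i$ and $\vartheta_j$ are exchanged, so
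\[
p_{ij}(y)=E\bigl\{(1+e^{g|\Delta|})^{-1}\mid y\bigr\}\ge\tfrac12-\tfrac14\,g_+E(|\Delta|\mid y).
\]
This settles the case $g\le0$. For $0<g<2b/3$, note that almost everywhere
\[
(\partial_i-\partial_j)H=\Delta-g+2b\sgn\Delta+b\sum_{l\ne i,j}\{\sgn(\vartheta_i-\vartheta_l)-\sgn(\vartheta_j-\vartheta_l)\}.
\]
Each term of the sum is zero or has the sign of $\Delta$. A second integration by parts therefore gives
\[
2=E\{\Delta\,(\partial_i-\partial_j)H\mid y\}\ge(2b-g)E(|\Delta|\mid y).
\]
Hence $p_{ij}(y)\ge1/2-g/\{2(2b-g)\}>1/4$.
\end{proof}

Take $b=6(\log k)^{1/2}$ with $k\ge2$, and let $\lambda\ge\log4$. A declaration then requires $y_i-y_j\ge4(\log k)^{1/2}$. For every $\theta$, it follows that
\begin{equation}\label{eq:fusion}
\pr_\theta(\theta_i>\theta_j\text{ is falsely declared})\le k^{-4},\qquad
E_\theta|\delta_i-\theta_i|\le6s(\log k)^{1/2}.
\end{equation}
With $s=k$, this prior protects all pairwise comparisons, and its error per coordinate is at most $k^{1+o(1)}$. Theorem~\ref{thm:path} will show that the exponent cannot be reduced.

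\section{Tilted spline priors}\label{sec:tilt}

Our second family is for the regression model $Y_l=f(x_l)+\epsilon_l$, where $x_l=l/n$ for $l=1,\ldots,n$ and the $\epsilon_l$ are independent $\N(0,1)$. Functions are identified with their values at the design points, and priors are defined as before, now on $\R^n$. Write $\hat f$ for the posterior mean and $\|g\|_n=n^{-1}\sum_l|g(x_l)|$. Fix $\beta\ge1$, and let $\Hb$ be the unit ball of the H\"older space of order $\beta$ on $[0,1]$. For $\beta=1$ this is a ball of Lipschitz functions.

We pose local questions through local averages, which can be estimated without smoothness assumptions. Let $K\ge0$ be a nonzero, infinitely differentiable kernel with support in $(0,1)$. Put $m_n=n^{2\beta/(2\beta+1)}$. For each power of two $m$ with $m_n\le m\le n/2$, and for $i=1,\ldots,\lfloor n/m\rfloor$, define
\[
\varphi_{m,i}(x)=c_m^{-1}K(nx/m-i+1),\qquad\theta_{m,i}(f)=\sum_l\varphi_{m,i}(x_l)f(x_l),
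\]
where $c_m^2=\sum_{l=1}^mK(l/m)^2\asymp m$. For fixed $m$ the $\varphi_{m,i}$ are orthonormal in $\R^n$, and $\theta_{m,i}(f)$ is a fixed multiple of a weighted average of $f$ over the $i$th window of $m$ points. The statements of interest are
\begin{equation}\label{eq:family}
\theta_{m,i}(f)>\theta_{m,j}(f),\qquad i<j.
\end{equation}
Each says that $f$ decreases between two windows. Over all $m$, there are $Q_n\asymp n^{2/(2\beta+1)}$ of them. The identity function satisfies
\begin{equation}\label{eq:slope}
\theta_{m,j}(x)-\theta_{m,i}(x)=(j-i)\Delta_m,\qquad\Delta_m=\frac mn\sum_l\varphi_{m,1}(x_l)\asymp m^{3/2}/n.
\end{equation}

Let $S$ be the span of all the $\varphi_{m,i}$ and of the piecewise polynomials of degree $\lceil\beta\rceil$ on $\lceil n/m_n\rceil$ equal intervals. The tilted spline prior with slope $A\ge0$ has density $\exp\{A\sum_lx_lf(x_l)\}$ with respect to Lebesgue measure on $S$.

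\begin{proposition}\label{prop:tilt}
Let $V$ count false declarations in the family \eqref{eq:family}.

(a) If $A=0$, then $E_fV\le Q_ne^{-\lambda}$ for every $f$, and
$\sup_{f\in\Hb}E_f\|\hat f-f\|_n=O(n^{-\beta/(2\beta+1)})$.

(b) If $A=4(\log n)^{1/2}/\min_m\Delta_m$ and $\lambda\ge\log2$, then $E_fV\le Q_nn^{-4}$ for every $f$, and
\[
\sup_{f\in\Hb}E_f\|\hat f-f\|_n=O\bigl\{(\log n)^{1/2}n^{-(\beta-1)/(2\beta+1)}\bigr\}.
\]
\end{proposition}

\begin{proof}
Let $P$ be the orthogonal projection on $S$. The posterior is $\N(PY+Ax,P)$. Since $\varphi_{m,i}\in S$, the posterior probability that \eqref{eq:family} fails is
\[
\Phi\bigl[-2^{-1/2}\{\theta_{m,i}(Y)-\theta_{m,j}(Y)-A(j-i)\Delta_m\}\bigr].
\]
For $A=0$ this is a $p$-value. In case (b) a declaration requires $\theta_{m,i}(Y)-\theta_{m,j}(Y)\ge4(\log n)^{1/2}$, which has probability at most $n^{-4}$ if the statement is false. Finally, Taylor's theorem and $\dim S=O(n^{1/(2\beta+1)})$ show that $PY$ has root mean squared error $O(n^{-\beta/(2\beta+1)})$ on $\Hb$. The tilt adds at most $A$, and $\min_m\Delta_m\asymp n^{(\beta-1)/(2\beta+1)}$.
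\end{proof}

\section{Asymptotic properties of posterior probabilities}

\subsection{Normal means: successive comparisons}

We begin with the $k-1$ statements $\theta_i>\theta_{i+1}$, for which the argument is short. Its basis is that a posterior cannot, for many values of the data, separate two means while remaining unsure of their order. Define the undeclared descent
\[
D_{ij}(y)=\{\delta_i(y)-\delta_j(y)\}_+\,1\{p_{ij}(y)>e^{-\lambda}\}.
\]
We use the classical facts that $\psi$ is smooth and convex and that $\nabla\psi=\delta$; see, for example, \citet{brown}. Let $e_i$ denote the $i$th coordinate vector.

\begin{lemma}\label{lem:key}
Let $d=e_i-e_j$. The following hold for every prior.

(a) $\psi(y)-\psi(y-td)\le\log\{1/p_{ij}(y)\}$ for all $y$ and all $t\ge0$.

(b) $\int_{-\infty}^\infty D_{ij}(y+td)\,dt\le\lambda$ for all $y$.

(c) Suppose that $\theta_l=\mu_l+U_l$, where the $\mu_l$ are constants and the $U_l$ are independent and uniform on $[0,R]$. Then $E\,D_{ij}(y)\le2\lambda/R$.
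\end{lemma}

\begin{proof}
Part (a) is Chernoff's bound applied to the posterior:
\[
e^{\psi(y-td)-\psi(y)}=E\bigl\{e^{-t(\vartheta_i-\vartheta_j)}\mid y\bigr\}\ge p_{ij}(y).
\]

For (b), the derivative of $t\mapsto\psi(y+td)$ is $(\delta_i-\delta_j)(y+td)$, which is non-decreasing. If the integrand is positive at two points $t_0<t_1$, this derivative is positive on $[t_0,t_1]$. By (a),
\[
\int_{t_0}^{t_1}D_{ij}(y+td)\,dt\le\psi(y+t_1d)-\psi(y+t_0d)\le\log\{1/p_{ij}(y+t_1d)\}<\lambda.
\]
Let $t_0$ and $t_1$ approach the infimum and supremum of the set where the integrand is positive.

For (c), the variables $w_l=y_l-\mu_l$ are independent with a common density $q\le1/R$. This density is log-concave, being a convolution of log-concave densities, so $q(c+t)q(c-t)\le q(c)^2$. Condition on the other coordinates and substitute $(w_i,w_j)=(c+t,c-t)$, with Jacobian $2$. By (b), the conditional expectation of $D_{ij}$ is at most $2\lambda\int q(c)^2dc\le2\lambda/R$.
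\end{proof}

In the next two theorems the truth is drawn at random, and $\pr$ refers to the joint law of $(\theta,y)$. This is a device for bounding the worst case over $\theta$. The analyst's prior is unrestricted, and may be chosen with knowledge of the law of $\theta$. That law is continuous, so the false declarations are errors of sign and do not depend on exact ties.

\begin{theorem}\label{thm:path}
Fix $0<\rho<1$ and put $a=(1-\rho)(\log k)^{1/2}/32$. Let $\theta_i=\mu-ai+U_i$, with the $U_i$ independent and uniform on $[0,2a]$. Let $V$ count false declarations among the statements $\theta_i>\theta_{i+1}$. Then, as $k\to\infty$,
\[
\pr\bigl(V=0,\ k^{-1}\|\delta-\theta\|_1\le k^\rho\bigr)\le\frac{2048\,\lambda}{(1-\rho)^2\log k}+o(1),
\]
uniformly over the prior, $\lambda$ and $\mu$.
\end{theorem}

\begin{proof}
Let $h=\lceil k^\rho\rceil$, let $N$ be the number of declarations, and let $D=\sum_iD_{i,i+1}$. We treat few and many declarations separately.

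Suppose first that $N\le k/(4h)$ and $\|\delta-\theta\|_1\le kh$. At least $3k/4-h$ of the stretches $\{i,\ldots,i+h\}$ contain no declared pair. For each of them,
\[
(h-2)a\le\theta_i-\theta_{i+h}\le|\delta_i-\theta_i|+|\delta_{i+h}-\theta_{i+h}|+\sum_{l=i}^{i+h-1}D_{l,l+1}.
\]
Summing gives $(3k/4-h)(h-2)a\le2kh+hD$. Since $a\to\infty$, $h\to\infty$ and $h=o(k)$, we have $D\ge ka/2$ for large $k$. Lemma~\ref{lem:key}(c) gives $ED\le k\lambda/a$. By Markov's inequality, this case has probability at most $2\lambda/a^2$, which is the first term of the bound.

Suppose next that $N>k/(4h)$. With probability tending to one, every $w_i=y_i-\mu+ai$ lies within $2(\log k)^{1/2}$ of $[0,2a]$. Given such a $y$, the $U_i$ are independent, with densities proportional to $\exp\{-(w_i-u)^2/2\}$ on $[0,2a]$. Their logarithmic derivatives are at most $4(\log k)^{1/2}$ in absolute value. Each density therefore varies by a factor of at most $\exp\{8a(\log k)^{1/2}\}=k^{(1-\rho)/4}$, and
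\[
\pr(\theta_i<\theta_{i+1}\mid y)\ge\pr(U_i<a/2,\ U_{i+1}>3a/2\mid y)\ge k^{-(1-\rho)/2}/16.
\]
We can choose at least $N/2$ disjoint declared pairs, and these are false independently given $y$. Thus $\pr(V=0\mid y)\le\exp\{-k^{(1+\rho)/2}/(128h)\}\to0$.
\end{proof}

Consequently, if $\lambda=o(\log k)$ and the familywise error stays bounded away from one, uniformly in $\theta$, then the worst-case mean absolute error per coordinate is at least $k^{1-o(1)}$. The raw data have error less than one. By \eqref{eq:fusion}, the exponent is sharp.

\subsection{Normal means: all pairs}

We now consider all pairs, and find the exact exponent of the correction that an accurate prior needs.

\begin{theorem}\label{thm:pairs}
Fix $0\le\kappa<2$. Let $R=R_k$ and $r=r_k>0$ satisfy $R=k^{o(1)}$ and $r+(\log k)^{1/2}=o(R)$. Let the $\theta_i$ be independent and uniform on $[0,R]$, and let $V$ count false declarations among the statements $\theta_i>\theta_j$ with $i<j$. Then, as $k\to\infty$,
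\[
\pr\bigl(V\le k^\kappa,\ k^{-1}\|\delta-\theta\|_1\le r\bigr)\le\frac{\lambda}{(2-\kappa)\log k}+o(1),
\]
uniformly over the prior and $\lambda$.
\end{theorem}

The proof is in Appendix~\ref{app:pairs}. It replaces the stretches of Theorem~\ref{thm:path} by random descending chains of observations, along which Lemma~\ref{lem:key}(c) loses nothing to first order.

To interpret the theorem, take any priors for which $k^{-1}\|\delta-\theta\|_1\le r$ with probability tending to one, uniformly on $[0,R]^k$. This asks only that the estimation error be small compared with the range of the means. Let $\lambda=\{\tau+o(1)\}\log k$ with $0\le\tau<2$. For each $\kappa<2-\tau$, the probability that $V>k^\kappa$ stays away from zero. Using this, and then the case $\kappa=0$, we obtain
\begin{equation}\label{eq:main}
\sup_\theta E_\theta V\ge k^{2-o(1)}e^{-\lambda},\qquad
\sup_\theta\pr_\theta(V>0)\ge1-\tau/2-o(1).
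\end{equation}
Unadjusted $p$-values give $E_\theta V\le k^2e^{-\lambda}$, so no such prior improves on them by a power of $k$. In particular, a bounded expected number of errors, or a vanishing familywise error, requires $e^{-\lambda}\le k^{-2+o(1)}$. This is Bonferroni's threshold.

\subsection{Normal means: general families}

Priors do correct for multiplicity in some problems, and the next result says which. Let $G$ be a graph on $\{1,\ldots,k\}$, and let $V$ count false declarations in either direction along its edges. Let $N_s(G)$ be the number of edges that lie in connected components with more than $s$ vertices. We allow the risk
\[
r(\Pi)=\sup_\theta\max_iE_\theta|\delta_i-\theta_i|
\]
to be of order $(\log k)^{1/2}$, as it is for thresholding at the Bonferroni level.

\begin{theorem}\label{thm:graph}
(a) For every $s$, $k\ge2$ and $G$, there is a prior with $r(\Pi)\le6s(\log k)^{1/2}$ such that, for all $\lambda\ge\log4$,
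\[
\sup_\theta E_\theta V\le2N_s(G)e^{-\lambda}+k^{-2}.
\]

(b) For every $C>0$ and $0<\eta<1$, there are $s$ and $k_0$ with the following property. For all $k\ge k_0$, all $G$, all priors with $r(\Pi)\le C(\log k)^{1/2}$ and all $0<\lambda\le3\log k$,
\[
\sup_\theta E_\theta V\ge k^{-\eta}N_s(G)e^{-\lambda}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:graph}. If many genes are each compared across a few conditions, the components are small and a prior can supply the whole correction. Successive comparisons, comparisons with a common control and all-pairs comparisons have connected graphs. For them the prior saves at most a factor $k^{o(1)}$.

\subsection{Regression models: where does the function decrease?}

We return to the model of Section~\ref{sec:tilt} and the family \eqref{eq:family}. A sequence of priors \emph{has rate} $\varepsilon_n$ if $\sup_{f\in\Hb}\pr_f(\|\hat f-f\|_n>\varepsilon_n)\to0$.

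\begin{theorem}\label{thm:reg}
(a) Suppose that the priors have rate $n^{-\gamma}$ for some $\gamma>(\beta-1)/(2\beta+1)$, and that $\lambda=o(\log n)$. Then $\sup_{f\in\Hb}\pr_f(V>0)\to1$. Moreover, there is a fixed $f\in\Hb$ with $\limsup_n\pr_f(V>0)=1$.

(b) Suppose that the priors have rate $n^{-\beta/(2\beta+1)+o(1)}$, and that $\lambda=\{\tau+o(1)\}\log Q_n$ with $0\le\tau<1$. Then
\[
\sup_{f\in\Hb}E_fV\ge Q_n^{1-o(1)}e^{-\lambda},\qquad\sup_{f\in\Hb}\pr_f(V>0)\ge1-\tau-o(1).
\]
\end{theorem}

The proof is in Appendix~\ref{app:reg}. Proposition~\ref{prop:tilt}(b) shows that the critical exponent in part (a) is sharp, and Proposition~\ref{prop:tilt}(a) attains the first bound in part (b).

The case $\beta=1$ is the easiest to interpret. Suppose that a prior estimates Lipschitz functions at some polynomial rate, however slow, and fix any posterior probability below one. Then there is a Lipschitz function for which, along a subsequence of sample sizes and with probability tending to one, the posterior gives at least that probability to a decrease that is not there.

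\section{Discussion}

A single posterior answers any number of local questions coherently, as \citet{ssw} observe. Our results show that, when the questions overlap, no accurate prior makes the confident answers simultaneously correct. The adjustment has to be made when the posterior is summarized. One can raise the threshold, or report only sets of statements with high joint posterior probability, as \citet{erasto} do. One can also leave Bayes' rule and raise the likelihood to a fractional power, as in \citet{walker}. With a flat prior and a suitable power of order $1/\log k$, this gives Tukey's procedure and leaves the posterior mean at $y$.

Several limits should be noted. The bounds on the expected number of errors are sharp in the exponent. For a fixed familywise level $\alpha$, however, \eqref{eq:main} shows that $\lambda\ge\{2(1-\alpha)-o(1)\}\log k$ is necessary, while $\{2+o(1)\}\log k$ is sufficient. We have not closed this gap. The variance is assumed known, and empirical-Bayes procedures that plug in estimated hyperparameters are not covered. Finally, the theorems concern the number of false statements. They do not rule out control of the proportion of false statements, which is closer to the aim of \citet{gelman12}.

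\appendix

\section{Proof of Theorem \ref{thm:pairs}}\label{app:pairs}

\subsection{Notation and preliminaries}

We may assume that $\lambda\le2\log k$, since otherwise the bound is trivial. Fix $\eta$ and $\zeta$ with $\kappa/2<\eta<1$ and $0<\zeta<\min(\eta,2\eta-\kappa)$. Put
\[
z=\lfloor\{8(1-\eta)\log k\}^{1/2}\rfloor,\quad h=\lceil\{R(r+z)\}^{1/2}/z\rceil,\quad J=h^2,\quad B=\lfloor k/J\rfloor.
\]
Then $h\to\infty$, $r+1=o(hz)$, $hz=o(R)$, $J=k^{o(1)}$ and $JB\sim k$. No $o(1)$ term below depends on the prior or on $\lambda$.

Divide the first $JB$ indices into consecutive blocks $I_1,\ldots,I_J$ of size $B$. For integers $c$ with $z+2\le c\le R-z-3$, define the cells
\[
C(l,c)=\{i\in I_l:c\le y_i<c+1\}.
\]
The marginal density of $y_i$ is $\{1+o(1)\}/R$, uniformly on $[z+2,R-z-2]$. Each cell size is therefore binomial with mean $\{1+o(1)\}B/R=k^{1-o(1)}$, and there are $k^{o(1)}$ cells. Let $\Omega$ be the event that every cell size is within a factor $1\pm k^{-1/4}$ of its mean and that $\|y-\theta\|_1\le k$. By Chebyshev's inequality and a union bound, $\pr(\Omega)\to1$.

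Call $(i,j)$ a \emph{close pair} if $i\in C(l,c)$ and $j\in C(l+1,c')$ with $1\le c-c'\le z$. Then $i<j$ and $y_i-y_j<z+1$. Let $N$ be the number of close pairs for which $\theta_i>\theta_j$ is declared. This is a function of $y$.

\subsection{Proof of theorem}

\paragraph{Many close pairs are declared.}
Fix $y$ with $N>k^{2-\zeta}$. Given $y$, the $\theta_i$ are independent, and the density of $\theta_i$ at $u\in[0,R]$ is at least $\phi(u-y_i)$, where $\phi$ is the standard normal density. Call $i$ low if $\theta_i\le y_i-(z+1)/2$, and high if $\theta_i\ge y_i+(z+1)/2$. For an index in a cell, each of these events has conditional probability at least
\[
\pi_k=\phi\{(z+3)/2\}=k^{-1+\eta+o(1)}.
\]
A declared close pair $(i,j)$ is false if $i$ is low and $j$ is high.

Keep the declared close pairs whose first block has the more frequent parity. There are $N'\ge N/2$ of them, and no index occurs in them both as a first and as a second member. By independent thinning, we can mark each of these indices with probability exactly $\pi_k$, independently, so that marked first members are low and marked second members are high. Let $Z$ count the retained pairs with both members marked. Then $V\ge Z$ and
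\[
E(Z\mid y)=N'\pi_k^2\ge k^{2\eta-\zeta+o(1)}.
\]
Each pair shares an index with at most $2k$ others, so
\[
\frac{\mathrm{var}(Z\mid y)}{E(Z\mid y)^2}\le\frac1{N'\pi_k^2}+\frac{2k}{N'\pi_k}\le k^{\zeta-\eta+o(1)}\to0.
\]
Since $2\eta-\zeta>\kappa$, Chebyshev's inequality gives $\pr(V\le k^\kappa,\ N>k^{2-\zeta})\to0$.

\paragraph{Few close pairs are declared.}
Fix $(\theta,y)\in\Omega$ with $N\le k^{2-\zeta}$ and $\|\delta-\theta\|_1\le kr$. Then $\|\delta-y\|_1\le k(r+1)$. Let
\[
D=\sum_{l<J}\ \sum_{i\in I_l,\ j\in I_{l+1}}D_{ij}(y).
\]
We bound $D$ from below by averaging over a random chain. Independently, draw $l_0$ uniformly from $\{1,\ldots,J-h\}$, draw $c_0$ uniformly from the integers in $[z+2+hz,\,R-z-3]$, and draw $g_1,\ldots,g_h$ uniformly from $\{1,\ldots,z\}$. Put $c_t=c_{t-1}-g_t$. Given these, draw $i_t$ uniformly from $C(l_0+t,c_t)$, independently for $t=0,\ldots,h$.

Each step $(i_{t-1},i_t)$ is a close pair. Any given value of $c_t$ has probability at most $\{1+o(1)\}/R$, and each cell has $\{1+o(1)\}B/R$ members. Hence, for large $k$, any given value of $i_t$ has probability at most $2/k$. Likewise, any given value of $(i_{t-1},i_t)$ has probability at most a deterministic quantity
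\[
\omega=\{1+o(1)\}\frac1{JRz}\Bigl(\frac RB\Bigr)^2=\{1+o(1)\}\frac R{zJB^2}.
\]
The probability that some step is declared is thus at most $hN\omega\le k^{-\zeta+o(1)}$. If no step is declared, then
\[
\sum_{t=1}^hg_t-1\le y_{i_0}-y_{i_h}\le\sum_{t=1}^hD_{i_{t-1}i_t}+|\delta_{i_0}-y_{i_0}|+|\delta_{i_h}-y_{i_h}|.
\]
The left side is at most $hz$ and has mean $h(z+1)/2-1$, and the right side is non-negative. Averaging over the chain therefore gives
\[
\{1/2-o(1)\}hz\le h\omega D+4(r+1),
\]
and so $\omega D\ge\{1/2-o(1)\}z$.

On the other hand, Lemma~\ref{lem:key}(c) gives $E(\omega D)\le\omega JB^2\cdot2\lambda/R=\{2+o(1)\}\lambda/z$. By Markov's inequality, the present case has probability at most
\[
\{4+o(1)\}\frac\lambda{z^2}=\frac{\lambda}{2(1-\eta)\log k}+o(1).
\]
Add the two cases and $\pr(\Omega^c)$. Since $\lambda/\log k\le2$ and $\eta$ may be taken arbitrarily close to $\kappa/2$, the theorem follows. \qed

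\section{Proof of Theorem \ref{thm:graph}}\label{app:graph}

\subsection{Preliminary lemmas}

Let $L\ge3$. An \emph{$L$-piece} is a path with $L$ edges or a star with $L$ edges. Suppose that the vertices carry integer levels. A \emph{move} on an edge $(i,j)$ is allowed when the level of $i$ exceeds that of $j$ by exactly two, and it replaces both levels by their average.

\begin{lemma}\label{lem:moves}
On any $L$-piece there is a sequence of moves $x^0\to x^1\to\cdots\to x^T$, with all levels in $\{0,\ldots,L+1\}$, such that
\[
L\le T\le2L,\qquad\|x^0-x^T\|_1\le4,\qquad\langle x^T,x^0-x^T\rangle\ge T-3.
\]
\end{lemma}

\begin{proof}
On the path $0,1,\ldots,L$, start with vertex $0$ at level $L+1$ and vertex $i\ge1$ at level $L-i$. Make the moves $(0,1),(1,2),\ldots,(L-1,L)$. Vertex $0$ falls to $L$, vertex $L$ rises to $1$, and the others end where they began. Here $T=L$ and the inner product is $L-1$.

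On the star with leaves $1,\ldots,L$, start with the center at level $0$ and leaf $i$ at level $i+1$. Average the center with leaves $1,\ldots,L$ in turn. The center is then at level $L$, and leaf $i$ is at level $i$. Next average the center with leaves $L-2,L-3,\ldots,1$, which returns these leaves to their initial levels. Overall the center has risen to $2$, and the last two leaves have each fallen by one, to $L-1$ and $L$. Here $T=2L-2$ and the inner product is $2L-5$.
\end{proof}

\begin{lemma}\label{lem:packing}
Let $s=L^L$. Every graph $G$ contains at least $c_LN_s(G)$ edge-disjoint $L$-pieces, where $c_L>0$ depends only on $L$.
\end{lemma}

\begin{proof}
Take a maximal edge-disjoint family of $L$-pieces, with $g$ members, and delete their edges. The remainder has all degrees below $L$ and no path with $L$ edges. Each of its components thus has at most $s$ vertices and at most $Ls$ edges. If such a component lies in a component of $G$ with more than $s$ vertices, it contains an endpoint of a deleted edge. There are at most $(L+1)g$ such endpoints. Hence $N_s(G)\le Lg+(L+1)gLs$.
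\end{proof}

\subsection{Proof of theorem}

For (a), use a product prior over the components of $G$. Give each component with at most $s$ vertices the fusion prior of \eqref{eq:fusion}, and give the others the flat prior. Each statement in a small component is falsely declared with probability at most $k^{-4}$. For each of the $2N_s(G)$ remaining statements, this probability is at most $e^{-\lambda}$.

For (b), let $L=\lceil(24+32C)/\eta\rceil$, $s=L^L$ and $v=\{\lambda+(\eta/2)\log k\}^{1/2}$, so that $v^2\le4\log k$. Fix an $L$-piece of $G$ and arbitrary levels outside it. Extend the configurations $x^t$ of Lemma~\ref{lem:moves} by these levels, and put $y^t=vx^t+\xi$ with a single $\xi\sim\N(0,I_k)$. By convexity,
\[
\psi(y^0)-\psi(y^T)\ge v\langle\delta(y^T),x^0-x^T\rangle\ge(T-3)v^2-v\sum_i|x^0_i-x^T_i|\,|\delta_i(y^T)-vx^T_i|.
\]
The last sum has mean at most $4r(\Pi)$, so it is at most $8r(\Pi)$ with probability at least $1/2$. On that event,
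\[
\psi(y^0)-\psi(y^T)\ge T\lambda+(T\eta/2-12-16C)\log k\ge T\lambda.
\]
Some move $t$, on an edge $(i_t,j_t)$, then has $\psi(y^{t-1})-\psi(y^t)\ge\lambda$. Since $y^t=y^{t-1}-v(e_{i_t}-e_{j_t})$, Lemma~\ref{lem:key}(a) shows that $\theta_{i_t}>\theta_{j_t}$ is declared at $y^{t-1}$. It follows that, for some fixed $t$, this declaration has probability at least $1/(4L)$ under $\theta=vx^{t-1}$.

The point $vx^t$ is at Euclidean distance $2^{1/2}v$ from $vx^{t-1}$. By the Neyman--Pearson lemma, the same declaration has probability at least
\[
\Phi\bigl[\Phi^{-1}\{1/(4L)\}-2^{1/2}v\bigr]\ge\exp\{-v^2-C_L(v+1)\}=e^{-\lambda}k^{-\eta/2-o(1)}
\]
under $\theta=vx^t$, where $C_L$ depends only on $L$. At this value of $\theta$ the two means are equal, so the declaration is false.

Now let the $\theta_i/v$ be independent and uniform on $\{0,\ldots,L+1\}$. Given the levels outside the piece, those inside it equal the selected $x^t$ with probability $(L+2)^{-(L+1)}$. The expected number of false declarations on the edges of the piece is therefore at least $e^{-\lambda}k^{-\eta/2-o(1)}$, uniformly in $G$, $\Pi$ and $\lambda$. Sum over the pieces of Lemma~\ref{lem:packing}, and bound the average over $\theta$ by the supremum. \qed

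\section{Proof of Theorem \ref{thm:reg}}\label{app:reg}

\subsection{Reduction to normal means}

Fix a window length $m$ and $k$ consecutive windows. Renumber these $1,\ldots,k$ and drop the subscript $m$. Let the truth be $f=f_*+\sum_iU_i\varphi_i$, with $f_*$ fixed and $U$ random. Put $y_i=\theta_i(Y)$, so that $y\sim\N\{\theta(f_*)+U,I_k\}$ given $U$. Let $\perp$ denote projection on the orthogonal complement of the $\varphi_i$. Then $W=Y^\perp=f_*^\perp+\epsilon^\perp$ is independent of $(U,y)$.

The likelihood of a function $g$ is proportional to
\[
\exp\bigl\{\theta(g)^Ty-\|\theta(g)\|_2^2/2\bigr\}\,\exp\bigl(\langle g^\perp,W\rangle-\|g^\perp\|_2^2/2\bigr).
\]
Multiply the prior by the second factor, and let $\Pi_W$ be the image of the result under $g\mapsto\theta(g)$. This is a prior on $\R^k$, and its posterior at $y$ is the law of $\theta(g)$ given $Y$. In particular $\delta=\theta(\hat f)$. Theorems~\ref{thm:path} and~\ref{thm:pairs} are uniform over priors, so they may be applied given $W$ and then averaged over $W$.

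We need two estimates. Because the $\varphi_i$ have disjoint supports and are $O(m^{-1/2})$,
\begin{equation}\label{eq:error}
k^{-1}\|\delta-\theta(f)\|_1=O(m^{1/2})\,\|\hat f-f\|_n\qquad\text{when }k\asymp n/m.
\end{equation}
Because their $j$th derivatives are $O\{m^{-1/2}(n/m)^j\}$, the H\"older norm of order $\beta$ satisfies
\begin{equation}\label{eq:holder}
\Bigl\|\sum_iU_i\varphi_i\Bigr\|_{\Hb}=O\{(m_n/m)^{\beta+1/2}\}\max_i|U_i|.
\end{equation}

\subsection{Proof of theorem}

\paragraph{Part (a).}
Fix an open interval $I\subset[0,1]$ and a smooth function $\chi$, supported in $I$ and equal to one on a subinterval. Choose $m\asymp m_n\log n$, and use the $k\asymp n/m$ windows inside that subinterval. Then $k=n^{1/(2\beta+1)+o(1)}$. The assumption on $\gamma$ lets us choose $\rho\in(0,1)$ with $\rho>\beta-\gamma(2\beta+1)$. Take $a$ and $U$ as in Theorem~\ref{thm:path}, and define
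\[
u_n(x)=-(a/\Delta_m)\,x\,\chi(x)+\sum_iU_i\varphi_i(x).
\]
By \eqref{eq:slope}, \eqref{eq:holder} and $\beta\ge1$, the H\"older norm of $u_n$ tends to zero, uniformly in $U$.

Let $f=g+u_n$, where $g$ is fixed, vanishes on $I$, and has H\"older norm at most $1/2$. Then $f\in\Hb$ for large $n$, and $\theta_i(f)=\mu-ai+U_i$ for some constant $\mu$. Since $m^{1/2}n^{-\gamma}=k^{\beta-\gamma(2\beta+1)+o(1)}$, the assumed rate and \eqref{eq:error} give $k^{-1}\|\delta-\theta(f)\|_1\le k^\rho$ with probability tending to one. Theorem~\ref{thm:path} now yields
\begin{equation}\label{eq:local}
E_U\,\pr_{g+u_n}(V=0)\to0,\qquad\text{uniformly in }g.
\end{equation}
Taking $g=0$ proves the first claim.

For the second, take disjoint open intervals $I^{(1)},I^{(2)},\ldots$ in $[0,1]$. Choose an increasing sequence $n_\nu$ so large that the function $u^{(\nu)}$, constructed on $I^{(\nu)}$ at sample size $n_\nu$, has H\"older norm at most $2^{-\nu-1}$ and makes the left side of \eqref{eq:local} at most $2^{-\nu}$ for every $g$. Draw the $u^{(\nu)}$ independently and put $f=\sum_\nu u^{(\nu)}\in\Hb$. Write $V_\nu$ for $V$ at sample size $n_\nu$. Conditioning on the other summands gives $E\,\pr_f(V_\nu=0)\le2^{-\nu}$. Hence $\sum_\nu\pr_f(V_\nu=0)<\infty$ for almost every such $f$, and any one of these has the required property.

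\paragraph{Part (b).}
Write the rate as $\ell_nn^{-\beta/(2\beta+1)}$, where we may assume that $\log n\le\ell_n=n^{o(1)}$. Choose $m\asymp m_n\ell_n^2$, use all $k=\lfloor n/m\rfloor$ windows, and take $f_*=0$. Let the $U_i$ be independent and uniform on $[0,R]$, with $R=\ell_n^{5/2}$. By \eqref{eq:holder}, the H\"older norm of $f$ is $O(\ell_n^{3/2-2\beta})=o(1)$, so $f\in\Hb$ for large $n$. By \eqref{eq:error}, the accuracy condition of Theorem~\ref{thm:pairs} holds with probability tending to one, for some $r=O(\ell_n^2)=o(R)$. Since $\log Q_n\sim2\log k$, that theorem gives
\[
E_U\,\pr_f(V\le k^\kappa)\le\frac{2\tau}{2-\kappa}+o(1).
\]
The case $\kappa=0$ is the bound on the familywise error. For each $\kappa<2(1-\tau)$ the right side stays below one, so $\sup_fE_fV\ge k^{2(1-\tau)-o(1)}=Q_n^{1-o(1)}e^{-\lambda}$. \qed

\end{document}
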